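# Convergence rates of MCMC algorithms for Bayesian robit regression with normal, Student's t and flat priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robit model is the binary regression model built on the Student's $t$ distribution with $\nu$ degrees of freedom. Its data augmentation (DA) algorithm is known to be geometrically ergodic when $\nu>2$ and the prior is a proper normal distribution. We study this algorithm for every $\nu>0$, every design matrix, and a class of priors containing the normal, flat, partially flat, multivariate $t$ and independent $t$ priors. Assuming only that the posterior is proper, we prove that the DA algorithm is geometrically ergodic if and only if every covariate vector lies in the column space of the precision matrix of the normal part of the prior. Thus, for a nonzero design, it is never geometrically ergodic under a flat or a $t$ prior. When the criterion fails and $\nu>2$, we find the exact order of the total variation distance after $m$ iterations, from every starting point. It is $m^{-\alpha/2}$ up to logarithmic factors, with an explicit $\alpha$. For $\nu\le2$ we give polynomial upper and lower bounds, which match under a condition on the data. In contrast, the sandwich algorithm, which adds one univariate draw to each iteration, is geometrically ergodic for every prior in the class that yields a proper posterior.

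**AMS 2000 subject classifications:** Primary 60J05; secondary 62F15.

**Keywords and phrases:** Data augmentation algorithm, geometric ergodicity, improper prior, polynomial convergence, robit regression, sandwich algorithm.

## 1. Introduction

Robit regression [1, 14] is used in place of probit or logistic regression when binary data may contain outliers. The responses $Y_1,\dots,Y_n$ are independent with $P(Y_i=1)=F_\nu(x_i^T\beta)$. Here $F_\nu$ is the Student's $t$ distribution function with known degrees of freedom $\nu>0$, $x_i^T$ is the $i$th row of the $n\times p$ design matrix $X$, and $\beta\in\mathbb R^p$ is unknown. For observed responses $y_1,\dots,y_n$, define the *margins* $\eta_i(\beta)=(2y_i-1)x_i^T\beta$. The likelihood is then $\prod_iF_\nu(\eta_i(\beta))$.

Write $|b|$ for the Euclidean norm and $|b|_A^2=b^TAb$. We consider the possibly improper priors

$$\omega(\beta)=\exp\Big\{-\tfrac12|\beta-\beta_a|_{\Sigma_a}^2\Big\}\prod_{j=1}^J\{1+q_j(\beta)\}^{-a_j},\qquad q_j(\beta)=|\beta-\beta_a|^2_{A_j},\tag{1.1}$$

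where $J\ge0$, $a_j>0$, $\beta_a\in\mathbb R^p$, and $\Sigma_a,A_1,\dots,A_J$ are positive semidefinite. With $J=0$ we obtain the normal, partially flat and flat priors. With $\Sigma_a=0$ we obtain multivariate $t$ priors and the independent $t$ and Cauchy priors recommended in [7]. When the posterior is proper, we denote it by $\Pi$ and its density by

$$\pi(\beta)\propto\omega(\beta)\prod_{i=1}^nF_\nu(\eta_i(\beta)).\tag{1.2}$$

A posterior expectation $E_\pi h$ is usually estimated by the average $\bar h_m$ of $h$ over $m$ iterations of a Markov chain. Standard errors for this estimate rest on a central limit theorem (CLT),

$$\sqrt m\,(\bar h_m-E_\pi h)\xrightarrow{d}N(0,\sigma_h^2).\tag{1.3}$$

For a reversible, geometrically ergodic chain, (1.3) holds for all $h\in L^2(\Pi)$ [20].

Roy [22] studied a DA algorithm and a sandwich algorithm for (1.2) under a proper normal prior. He proved geometric ergodicity of the DA algorithm when $X$ has full column rank, the data satisfy an overlap condition, $\Sigma_a=cX^TX$, $\nu>2$, and

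$$n<\frac{c\nu}{(\nu+1)(1+2|X\beta_a|)}.$$

He asked whether geometric convergence could also be established under a multivariate $t$ prior or a flat prior. The strongest later result that we know of is due to Mukherjee, Khare and Chakraborty [17]. They showed that the DA chain is trace class, and hence geometrically ergodic, for $\nu>2$, any data and any proper normal prior.

For other priors, the available evidence points both ways. With a flat prior and a proper posterior, the standard DA algorithms for probit and logistic regression are geometrically ergodic [23, 24]. On the other hand, Ghosh, Li and Mitra [8] observed very slow mixing in logistic regression with Cauchy priors and separated data. Grazzi et al. [9] gave a heuristic explanation of this and proposed a different sampler, which they also applied to robit regression with $t$ priors.

This paper answers Roy's question for all priors (1.1) with a proper posterior. Theorem 1 gives a necessary and sufficient condition for geometric ergodicity of the DA algorithm, with no restriction on $n$, $p$, $\nu$ or the data. When the condition fails, the theorem gives polynomial upper and lower bounds on the distance to stationarity. These have the same order if $\nu>2$, and also for smaller $\nu$ under a condition on the data. Theorem 2 shows that the sandwich algorithm is always geometrically ergodic. Under flat and $t$ priors, its one extra draw therefore turns polynomial convergence into geometric convergence.

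Section 2 treats the DA algorithm and Section 3 the sandwich algorithm. Examples are given in Section 4, and Section 5 discusses what remains open. The proofs are in the Appendices.

## 2. The convergence rate of the Data Augmentation algorithm

### 2.1. The Data Augmentation algorithm

We use the latent variables $z,\lambda\in\mathbb R^n$ of [1, 22], together with one gamma variable $\tau_j$ for each polynomial factor in (1.1). Put $U=(z,\lambda,\tau)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and

$$\Omega=\Sigma_a+\sum_j\tau_jA_j,\qquad H=X^T\Lambda X+\Omega,\qquad\hat\beta=H^{-1}(X^T\Lambda z+\Omega\beta_a).$$

If the posterior is proper then $H$ is positive definite, since otherwise (1.2) would be constant in some direction. The density (1.2) is the $\beta$ marginal of

$$\pi(\beta,U)\propto\exp\Big\{-\tfrac12|z-X\beta|_\Lambda^2-\tfrac12|\beta-\beta_a|_\Omega^2\Big\}\prod_i\lambda_i^{(\nu-1)/2}e^{-\nu\lambda_i/2}\prod_j\tau_j^{a_j-1}e^{-\tau_j/2},\tag{2.1}$$

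where $(2y_i-1)z_i>0$, $\lambda_i>0$ and $\tau_j>0$. Gamma distributions are parametrized by shape and rate. The DA algorithm moves from $\beta$ to $\beta'$ as follows.

1. Independently for each $i$, draw $z_i$ from the $t_\nu$ distribution with location $x_i^T\beta$, truncated to $(2y_i-1)z_i>0$, and then draw $\lambda_i\sim\text{Gamma}\big(\frac{\nu+1}2,\frac{\nu+(z_i-x_i^T\beta)^2}2\big)$. Independently for each $j$, draw $\tau_j\sim\text{Gamma}\big(a_j,\frac{1+q_j(\beta)}2\big)$.
2. Draw $\beta'\sim N_p(\hat\beta,H^{-1})$.

For $J=0$ this is the algorithm of [17, 22]. Let $K$ be its transition function and $k(\beta'\mid\beta)$ its transition density. This density is strictly positive, and $k(\beta'\mid\beta)\pi(\beta)$ is symmetric in $(\beta,\beta')$.

### 2.2. Geometric and polynomial convergence of the DA algorithm

The chain is *geometrically ergodic* if there is a $\rho<1$ such that $\|K^m(\beta,\cdot)-\Pi\|_{\rm TV}=O(\rho^m)$ for every $\beta$. When this fails, the rate turns out to be governed by the posterior tail of the largest margin. Define

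$$M(\beta)=\max_i\eta_i(\beta),\qquad T(R)=\Pi\{\beta:M(\beta)>R\}.$$

Let $\mathcal N$ be the null space of $\Sigma_a$. For $u\in\mathcal N\setminus\{0\}$, let

$$W(u)=\{w\in\mathcal N:\ x_i^Tw=0\text{ whenever }x_i^Tu=0,\ \ A_jw=0\text{ whenever }A_ju=0\},$$

$$\chi(u)=\nu\,\#\{i:\eta_i(u)<0\}+2\sum_{j:A_ju\ne0}a_j-\dim W(u).$$

The function $\chi$ takes finitely many values.

**Proposition 1.** *The posterior is proper if and only if $\chi(u)>0$ for all $u\in\mathcal N\setminus\{0\}$. Suppose that it is proper and that $Xu\neq0$ for some $u\in\mathcal N$, and put*

$$\alpha=\min\{\chi(u):u\in\mathcal N,\ M(u)>0\}.$$

*Then there are constants $c,C,D\in(0,\infty)$ such that, for all $R\ge1$,*

$$cR^{-\alpha}\le T(R)\le CR^{-\alpha}(1+\log R)^{n+J},\qquad T(R)\le D\,T(2R).\tag{2.2}$$

The proof, in Appendix A, is a power counting argument in the manner of Weinberg [25]. Propriety under the flat prior was studied in [4], and posterior tail indices for separated binary data in [26]. We use Proposition 1 as a tool.

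The lower bound involves one more feature of the data. For $X\ne0$, let

$$r=\min\#\{l:\eta_l(\beta)\ge0,\ x_l^Tw\ne0\},\tag{2.3}$$

where the minimum is over all $\beta,w\in\mathbb R^p$ for which some index $i$ has $\eta_i(\beta)>0$ and $x_i^Tw\neq0$. That index is itself counted, so $r\ge1$. If any $p$ rows of $X$ are linearly independent, and at least $n_0\ge p$ margins are nonnegative at every $\beta$, then $r\ge n_0-p+1$.

**Theorem 1.** *Let $\nu>0$, let the prior be of the form (1.1), and suppose that the posterior is proper.*

*(i) If $Xu=0$ for all $u\in\mathcal N$, the DA algorithm is geometrically ergodic.*

*(ii) Otherwise it is not geometrically ergodic. There is a $C<\infty$, and for every $\beta\in\mathbb R^p$ and every $\gamma\in(0,2]$ with $\gamma<\nu r$ there is a $c_{\beta,\gamma}>0$, such that*

$$c_{\beta,\gamma}\,T(m^{1/\gamma})\le\|K^m(\beta,\cdot)-\Pi\|_{\rm TV}\le\frac{C}{\pi(\beta)}\,T(\sqrt m),\qquad m\ge1.\tag{2.4}$$

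*If $\nu r>2$, and in particular whenever $\nu>2$, the distance is therefore of exact order $T(\sqrt m)$. If $\nu r\ge2$, it equals $m^{-\alpha/2+o(1)}$.*

The condition in (i) says that every $x_i$ lies in the column space of $\Sigma_a$. It holds for every proper normal prior. Part (i) thus contains Theorem 1 of [22] and the geometric ergodicity conclusion of [17], although it does not give the trace class property proved there. Part (ii) applies to flat and $t$ priors whenever $X\ne0$, whether or not the data are separated. It also applies when only the intercept has a flat or $t$ prior.

The reason for (ii) is that a large positive margin moves like a random walk, while its posterior tail is only polynomial. Random walk behavior of Gibbs samplers in heavy-tailed hierarchical models was studied in [18]. Polynomial rates for Metropolis and proximal samplers on heavy-tailed targets appear in [2, 11, 19].

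The slow convergence can affect estimates of ordinary posterior probabilities.

**Corollary 1.** *In case (ii) of Theorem 1, start the DA chain from $\Pi$ and let $\sigma_h^2=\lim_m m\operatorname{Var}(\bar h_m)$.*

*(a) If $\alpha>2$, then $\sigma_h^2<\infty$ and (1.3) holds for every bounded $h$.*

*(b) If $\alpha\le2$ and $\nu r>2$, then $\sigma_h^2=\infty$ whenever $h$ is the indicator of a bounded set of positive posterior probability.*

## 3. The sandwich algorithm

Following Liu and Wu [16] and Hobert and Marchev [10], Roy [22] inserted a random rescaling of $z$ between the two steps of the DA algorithm. The construction carries over to (2.1). Let

$$S_1=z^T\Lambda XH^{-1}\Omega\beta_a,\qquad S_2=z^T(\Lambda-\Lambda XH^{-1}X^T\Lambda)z=\min_u\big\{|z-Xu|_\Lambda^2+|u|_\Omega^2\big\}.$$

If the posterior is proper then $S_2>0$. Indeed, a vector $u$ with $Xu=z$ and $\Omega u=0$ would have all margins positive, and hence $\chi(u)<0$. One iteration of the sandwich algorithm has three steps.

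1. Draw $(z,\lambda,\tau)$ as in Step 1 of the DA algorithm.
2. Draw $g>0$ from the density proportional to $g^{n-1}\pi(gz,\lambda,\tau)$, that is, to $g^{n-1}\exp(S_1g-S_2g^2/2)$. Replace $z$ by $gz$.
3. Draw $\beta'\sim N_p(\hat\beta,H^{-1})$, with $\hat\beta$ computed from the new $z$.

Step 2 leaves $H$ unchanged, so it needs no further matrix factorization. The density of $g$ is log-concave, and $g^2\sim\text{Gamma}(n/2,S_2/2)$ when $\beta_a=0$. For $J=0$ and $\beta_a=0$ this is the sandwich algorithm of [22]. Denote its transition function by $\breve K$.

**Theorem 2.** *Let $\nu>0$, let the prior be of the form (1.1), and suppose that the posterior is proper. Then there are $C<\infty$ and $\rho<1$ such that*

$$\|\breve K^m(\beta,\cdot)-\Pi\|_{\rm TV}\le\frac{C}{\pi(\beta)}\,\rho^m,\qquad\beta\in\mathbb R^p,\ m\ge1.$$

*Consequently the sandwich algorithm satisfies (1.3) for every $h\in L^2(\Pi)$.*

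In [22] the sandwich chain inherits geometric ergodicity from the DA chain. Theorem 1(ii) rules out that argument here. We show instead that, for fixed $t>1$, the sandwich transitions from $\beta$ and from $\beta/t$ overlap by an amount bounded away from zero in $\beta$. For the DA chain, we link these two points through about $M(\beta)$ overlapping transitions.

## 4. Examples

Consider the data of [22, Section 4]. There $\nu=3$ and $y=(0,0,0,1,1,0,1)$. The model has an intercept and one covariate, with values

$$0.010,\ 0.020,\ 0.030,\ 0.050,\ 0.060,\ 0.075,\ 0.100.$$

Every $u\ne0$ has a negative margin, because an affine function that is nonpositive at $0.030$ and $0.075$ and nonnegative at $0.050$ vanishes identically. The vector $u^*=(-0.04,1)^T$ has exactly one negative margin and no zero margin.

*Flat prior.* Here $\chi\ge3-2=1$, with equality at $u^*$. The posterior is proper and $\alpha=1$. Compactness of the unit circle gives $\pi(\beta)\le C|\beta|^{-3}$, so $T(R)$ is of exact order $1/R$. The DA chain therefore converges at exactly the rate $m^{-1/2}$. By Corollary 1, its estimate of the posterior probability of any nonempty bounded open set has infinite asymptotic variance. The sandwich estimate of the same probability satisfies a CLT.

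*Independent Cauchy priors.* Now $a_1=a_2=1$. If both coordinates of $u$ are nonzero, then $\chi(u)\ge3+4-2=5$, with equality at $u^*$. On the coordinate axes at least three margins are negative, so $\chi(u)\ge10$. Hence $\alpha=5$ and the DA rate is $m^{-5/2+o(1)}$.

As a last example, take the robit posterior of [9, Section 4.2]. It has $\nu=2$, independent $t_2$ priors (so $a_j=3/2$), and responses determined by the sign of the first covariate. A vector with $s$ nonzero coordinates has $\chi\ge3s-s\ge2$, and the first coordinate vector has $\chi=2$. Thus $\alpha=2$ and the DA rate is $m^{-1+o(1)}$. In all three cases the sandwich chain converges geometrically.

## 5. Discussion

For the priors (1.1), the sandwich algorithm is geometrically ergodic as soon as the posterior is proper. The DA algorithm is geometrically ergodic only if the normal part of the prior controls every linear predictor. Since the two algorithms have nearly the same cost per iteration, this is a strong reason to use the sandwich algorithm under flat and $t$ priors.

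Two questions remain open. First, when $\nu r<2$ the exponents in (2.4) differ, and we do not determine the true one. This can happen only for $\nu<2$, and it does not affect the criterion for geometric ergodicity. Second, Lemma 1 below uses a compactness argument, so our results do not show how the constants depend on $n$ and $p$.

## Appendix A: The tails of the posterior density

Throughout the Appendices, $c$ and $C$ denote positive finite constants that may change from line to line. They depend only on the data, $\nu$, the prior and any subscripts shown. We write $\asymp$ for two-sided bounds with such constants. Lebesgue measure on the subspace $\{0\}$ is the unit mass.

Write $\pi\propto G\ell$, where $G(\beta)=\exp(-|\beta-\beta_a|_{\Sigma_a}^2/2)$ and

$$\ell(\beta)=\prod_iF_\nu(\eta_i(\beta))\prod_j\{1+q_j(\beta)\}^{-a_j}\asymp\prod_i\{1+\eta_i(\beta)^-\}^{-\nu}\prod_j(1+|\beta|_{A_j})^{-2a_j}.\tag{A.1}$$

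Here $x^-=\max(-x,0)$, and the comparison holds factor by factor. Let $\kappa=n\nu+2\sum_ja_j$. It follows that, for all $b,w\in\mathbb R^p$ and $s\ge1$,

$$\ell(b+w)\le C(1+|w|)^\kappa\ell(b),\qquad cs^{-\kappa}\ell(b)\le\ell(sb)\le C\ell(b).\tag{A.2}$$

Also,

$$|sb-\beta_a|^2_{\Sigma_a}-|b-\beta_a|^2_{\Sigma_a}=(s-1)\big\{(s+1)|b|_{\Sigma_a}^2-2b^T\Sigma_a\beta_a\big\}\ge-|\beta_a|_{\Sigma_a}^2.$$

So for a proper posterior $\pi(sb)\le C\pi(b)$, and a change of variables gives

$$\int\psi(\beta/s)\,\Pi(d\beta)\le Cs^p\int\psi\,d\Pi\qquad(\psi\ge0,\ s\ge1).\tag{A.3}$$

Let $L_1,\dots,L_{n+J}$ denote the linear maps $\eta_1,\dots,\eta_n,A_1^{1/2},\dots,A_J^{1/2}$.

*Proof of Proposition 1.* Write $\beta=u+w$ with $u\in\mathcal N$ and $w\in\mathcal N^\perp$. Then $G(\beta)=G(w)\le Ce^{-c|w|^2}$. By (A.2), the posterior is proper if and only if $\int_{\mathcal N}\ell<\infty$, and in that case

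$$\Pi(|w|>R)\le Ce^{-cR^2}.\tag{A.4}$$

Put $T_0(R)=\int_{\mathcal N\cap\{M>R\}}\ell(u)\,du$. We may assume that $\mathcal N\ne\{0\}$.

*Lower bound.* Fix $u\in\mathcal N\setminus\{0\}$. Choose $\delta\in(0,|u|/4)$ so that $\eta_i(u+v)\ge\eta_i(u)/2$ whenever $\eta_i(u)>0$ and $|v|\le\delta$. For $R\ge1$, let

$$\mathcal C_R=\{R(u+v)+v':\ v\in W(u),\ |v|\le\delta,\ v'\in\mathcal N\cap W(u)^\perp,\ |v'|\le1\}.$$

The volume of $\mathcal C_R$ is proportional to $R^{\dim W(u)}$. On this set, the factors of $\ell$ with $L_lu=0$ or $\eta_i(u)>0$ are bounded below. The other factors are at least $c_uR^{-\nu}$ or $c_uR^{-2a_j}$. Hence

$$\int_{\mathcal C_R}\ell\ge c_uR^{-\chi(u)}.$$

The sets $\mathcal C_1,\mathcal C_2,\mathcal C_4,\dots$ are disjoint, so the posterior is improper if $\chi(u)\le0$. If $M(u)>0$, then $M\ge c_uR$ on $\mathcal C_R$ for large $R$. Taking $u$ to attain $\alpha$ gives $T_0(R)\ge cR^{-\alpha}$ for $R\ge1$.

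*Upper bound.* Suppose that $\alpha_0=\min\chi>0$. Then the maps $L_l$ have no common nonzero null vector in $\mathcal N$. Partition $\mathcal N$ into cells according to the signs of the $\eta_i(u)$ and the integers $d_l=\lfloor\log_2(1+|L_lu|)\rfloor$. Fix a nonempty cell, let $\bar d=\max_ld_l$, and for $1\le k\le\bar d$ put

$$W_k=\mathcal N\cap\bigcap_{l:d_l<k}\ker L_l,\qquad E_k=\nu\,\#\{i:\eta_i<0,\ d_i\ge k\}+2\sum_{j:d_{n+j}\ge k}a_j.$$

By (A.1), $\ell\le C\,2^{-\sum_kE_k}$ on the cell.

To bound the volume of the cell, list the rows of the $L_l$, as linear forms on $\mathcal N$, in nondecreasing order of $d_l$. Retain each form that is linearly independent of its predecessors. The retained forms are coordinates on $\mathcal N$, and exactly $\dim W_k$ of them have $d_l\ge k$. Each is at most $2^{d_l+1}$ in absolute value on the cell. Only finitely many coordinate systems can arise, so the volume is at most $C\,2^{\sum_k\dim W_k}$. Therefore

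$$\int_{\rm cell}\ell\le C\prod_{k=1}^{\bar d}2^{-(E_k-\dim W_k)}.\tag{A.5}$$

Take $u$ in the cell, and let $u_k$ be its orthogonal projection on $W_k$. Since $|L_lu|<2^k$ when $d_l<k$, we have $|u-u_k|\le C2^k$. Call $k$ *regular* if no $d_l$ lies in $[k,k+k_0)$. Choose the integer $k_0$, independently of the cell, so large that for regular $k$ and $d_l\ge k$,

$$|L_lu|\ge2^{k+k_0}-1>|L_l(u-u_k)|.$$

For regular $k$, then, $L_lu_k=0$ exactly when $d_l<k$, and each nonzero margin of $u_k$ has the same sign as that of $u$. It follows that $u_k\ne0$, $W(u_k)=W_k$ and

$$E_k-\dim W_k=\chi(u_k)\ge\alpha_0.$$

At most $(n+J)k_0$ values of $k$ are not regular, and each contributes a factor at most $2^p$ to (A.5). So (A.5) is at most $C2^{-\alpha_0\bar d}$. There are at most $3^n(\bar d+1)^{n+J}$ cells with a given $\bar d$, and hence $\int_{\mathcal N}\ell<\infty$.

If the cell meets $\{M>R\}$, choose $u$ in the intersection. Some positive margin has $d_i\ge k_R:=\lfloor\log_2(1+R)\rfloor$. For regular $k\le k_R$ we then have $M(u_k)>0$, and so $\chi(u_k)\ge\alpha$. Thus (A.5) is at most $C2^{-\alpha k_R-\alpha_0(\bar d-k_R)}$. Summing over cells gives

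$$T_0(R)\le CR^{-\alpha}(1+\log R)^{n+J}.$$

*Passage from $T_0$ to $T$.* By (A.2) and scaling, $T_0(2R)\ge cT_0(R)$ for all $R>0$. Since $|M(u+w)-M(u)|\le C|w|$, (A.2) and (A.4) give

$$cT_0(2R)\le T(R)\le CT_0(R/2)+Ce^{-cR^2},\qquad R\ge1.$$

As $T_0(R)\ge cR^{-\alpha}$, we conclude that $T\asymp T_0$ on $[1,\infty)$. This proves (2.2). □

From now on the posterior is proper. Let $B$ be the closed unit ball of $\mathbb R^p$, and let $\xi$ be uniformly distributed on $B$. The next lemma says that the far tail of $\Pi$, after shrinking and smoothing, has uniformly small density with respect to $\Pi$.

**Lemma 1.** *For every $\varepsilon>0$ there is a $t\ge2$ such that, for all measurable $\psi\ge0$,*

$$\int_{|\beta|>t}E\,\psi(\beta/t+\xi)\,\Pi(d\beta)\le\varepsilon\int\psi\,d\Pi.$$

*Proof.* The left side equals $\operatorname{vol}(B)^{-1}\int\psi I_t\,d\Pi$, where

$$I_t(b)=\frac{\Pi\{|\beta|>t,\ \beta\in t(b+B)\}}{\pi(b)}\le t^p\int_B\frac{\pi(t(b+v))}{\pi(b)}\,dv.$$

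It suffices to show that $\sup_bI_t(b)\to0$ as $t\to\infty$. Suppose not. Then there are points $b_t$, along a sequence $t\to\infty$, with $I_t(b_t)$ bounded away from zero. Pass to a subsequence along which each of $b_t$, $\Sigma_a^{1/2}b_t$ and $L_lb_t$ either converges or tends to infinity in norm, and each $\eta_i(b_t)$ has constant sign. We show that $I_t(b_t)\to0$, which is a contradiction. Constants in this proof may depend on the sequence.

If $b_t$ converges, then $I_t(b_t)\le C\,\Pi(|\beta|>t)\to0$.

Suppose that $x_t=|b_t|_{\Sigma_a}\to\infty$. For large $t$ and $v\in B$,

$$\frac{G(t(b_t+v))}{G(b_t)}\le\exp\Big\{-\tfrac12t^2(x_t-C)^2+\tfrac12(x_t+C)^2\Big\}\le e^{-t^2}.$$

By (A.2), $\ell(t(b_t+v))\le C\ell(b_t)$. Hence $I_t(b_t)\le Ct^pe^{-t^2}\to0$.

In the remaining case, $|b_t|\to\infty$ and $\Sigma_a^{1/2}b_t$ converges. Let $\mathcal L$ consist of $\Sigma_a^{1/2}$ and those $L_l$ for which $L_lb_t$ converges. Let $P$ be the orthogonal projection onto $(\bigcap_{L\in\mathcal L}\ker L)^\perp$. Then $Pb_t$ converges. Fix a term $b^*$ so far along the sequence that

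- $|b^*|>3$;
- $|P(b_t-b^*)|\le1$ for all later $t$;
- $\eta_i(b^*)\ge2|x_i|$ for each $i$ with $\eta_i(b_t)\to+\infty$.

Put $\tilde b_t=b^*+P(b_t-b^*)$. This sequence is bounded, and $L\tilde b_t=Lb_t$ for $L\in\mathcal L$. We claim that, for large $t$ and all $v\in B$,

$$\frac{\pi(t(b_t+v))}{\pi(b_t)}\le C\,\pi(t(\tilde b_t+v)).\tag{A.6}$$

We check this for each factor of $G\ell$, using (A.1).

- A factor that corresponds to a map in $\mathcal L$ takes the same value at $t(b_t+v)$ and $t(\tilde b_t+v)$, and is bounded below at $b_t$.
- If $\eta_i(b_t)\to+\infty$, the ratio on the left is at most $2$. The factor on the right is at least $1/2$, because $\eta_i(\tilde b_t+v)\ge0$.
- If $\eta_i(b_t)\to-\infty$, the ratio on the left is at most $Ct^{-\nu}$. The factor on the right is at least $ct^{-\nu}$, because $\tilde b_t$ is bounded.
- If $|b_t|_{A_j}\to\infty$, the same holds with $2a_j$ in place of $\nu$.

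This proves (A.6). Since $|\tilde b_t+v|>1$, we obtain

$$I_t(b_t)\le C\,\Pi\{t(\tilde b_t+B)\}\le C\,\Pi(|\beta|>t)\to0.\qquad\square$$

## Appendix B: Inequalities for the two Markov chains

In polar coordinates, Step 2 of the sandwich algorithm draws $|z|$ from its conditional distribution given $\breve U=(z/|z|,\lambda,\tau)$. So, as in [10], the sandwich chain is itself a DA chain, with latent variable $\breve U$. In particular, its transition density $\breve k$ satisfies detailed balance.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\Pi)$. For matrices, $\|\cdot\|$ is the spectral norm. Since $Kf(\beta)=E[E\{f(\beta')\mid U\}\mid\beta]$, the operator $K$ is self-adjoint with $0\le K\le I$ [15]. The same holds for $\breve K$. Define

$$\Gamma_f(\beta)=\int\{f(\beta')-f(\beta)\}^2K(\beta,d\beta'),$$

$$\mathcal E(f)=\tfrac12\int\Gamma_f\,d\Pi=\langle f,(I-K)f\rangle=E\operatorname{Var}\{f(\beta)\mid U\},$$

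and define $\breve\Gamma_f$ and $\breve{\mathcal E}$ likewise. Since $\breve U$ is a function of $U$, we have $\mathcal E\le\breve{\mathcal E}$.

**Lemma 2.** *Let $\Theta=|z-X\beta|_\Lambda+\{\sum_j\tau_jq_j(\beta)\}^{1/2}$.*

*(a) $E(\Theta\mid\beta)\le C$, and $E(\|H\|^s\mid\beta)\le C_s$ for every $s>0$.*

*(b) $\hat\beta=\beta-H^{-1}\Sigma_a(\beta-\beta_a)+\Delta$, where $|\Delta|_H\le\Theta$. Moreover, $|\hat\beta-\beta|_H\le|\beta-\beta_a|_{\Sigma_a}+\Theta$.*

*(c) Given $\beta$, the $\lambda_i$ are independent. If $\eta_i(\beta)\ge0$, then $P(\lambda_i<x\mid\beta)\le Cx^{\nu/2}$ for $x>0$.*

*(d) The density of $K(\beta,\cdot)$ with respect to $\Pi$ is $h_\beta(b)=k(\beta\mid b)/\pi(\beta)\le C/\pi(\beta)$. The same bound holds for $\breve K$.*

*Proof.* Given $(\beta,z)$, the variables $\lambda_i$ and $\tau_j$ are gamma distributed with fixed shapes and with rates at least $\nu/2$ and $1/2$. Also,

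$$E\{\lambda_i(z_i-x_i^T\beta)^2\mid\beta,z\}\le\nu+1,\qquad E\{\tau_jq_j(\beta)\mid\beta\}\le2a_j.$$

This gives (a).

For (b), put $\Omega'=\sum_j\tau_jA_j$. The definition of $\hat\beta$ gives

$$\Delta=H^{-1}X^T\Lambda(z-X\beta)-H^{-1}\Omega'(\beta-\beta_a).$$

If $Q^TQ\le H$, then $|H^{-1}Q^Tw|_H\le|w|$ for all $w$. Apply this with $Q=\Lambda^{1/2}X$, $Q=\Omega'^{1/2}$ and $Q=\Sigma_a^{1/2}$.

For (c), independence is clear from Step 1. The conditional density of $\lambda_i$ is the $\text{Gamma}(\nu/2,\nu/2)$ density multiplied by $\Phi(\eta_i\sqrt{\lambda_i})/F_\nu(\eta_i)$, where $\Phi$ is the standard normal distribution function. This multiplier is at most $2$ when $\eta_i\ge0$.

For (d), both $k(\beta\mid b)$ and $\breve k(\beta\mid b)$ are at most $E\{(\det H)^{1/2}\mid b\}$, because the sandwich step does not change $H$. Now use (a) and detailed balance. □

Define the *overlap* of two probability measures to be the mass of their minimum. It cannot decrease when the same Markov kernel is applied to both measures. The overlap of product measures is at least the product of the overlaps. By the Cauchy–Schwarz inequality, the overlap of two densities $p_1,p_2$ is at least half the square of their affinity $\int\sqrt{p_1p_2}$. Bounding the overlap of DA transitions through the latent variables is a standard device; see, for example, [13].

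**Lemma 3.** *Let $t\ge2$ and let $f$ be measurable. The inequality*

$$\{f(b)-f(b')\}^2\le C_t\{\Gamma_f(b)+\Gamma_f(b')\}\tag{B.1}$$

*holds in each of the following cases:*

*(a) $|b-b'|\le2t$;*

*(b) $b=s\beta$ and $b'=s'\beta$, where $s,s'\in[1/t,1]$ and $|s-s'|M(\beta)\le1$.*

*Moreover, for every $\beta\in\mathbb R^p$,*

$$\{f(\beta)-f(\beta/t)\}^2\le C_t\{\breve\Gamma_f(\beta)+\breve\Gamma_f(\beta/t)\}.\tag{B.2}$$

*Proof.* Integrate the inequality

$$\{f(b)-f(b')\}^2\le2\{f(b)-f(v)\}^2+2\{f(b')-f(v)\}^2$$

in $v$, against the minimum of the two transition measures. This shows that it suffices to bound from below the overlap of the two conditional laws of $U$, or of $\breve U$ in the case of (B.2).

When the $i$th margin equals $\eta$, the pair $((2y_i-1)z_i,\lambda_i)$ has density

$$p_\eta(x,\lambda)=\frac{C_\nu\,\lambda^{(\nu-1)/2}e^{-\lambda Q_\eta(x)/2}}{F_\nu(\eta)},\qquad Q_\eta(x)=\nu+(x-\eta)^2,\quad x,\lambda>0.$$

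Suppose that $Q_{\eta'}/Q_\eta\in[1/A,A]$ on $(0,\infty)$, and label the margins so that $F_\nu(\eta)\ge F_\nu(\eta')$. Then

$$\iint\sqrt{p_\eta p_{\eta'}}\ \ge\iint\frac{C_\nu\,\lambda^{(\nu-1)/2}e^{-A\lambda Q_\eta(x)/2}}{F_\nu(\eta)}\,d\lambda\,dx=A^{-(\nu+1)/2}.$$

Similarly, two gamma densities with shape $a_j$, whose rates differ by a factor of at most $A$, have affinity at least $A^{-a_j}$. So (B.1) holds provided that the ratios

$$\frac{Q_{\eta_i(b')}(x)}{Q_{\eta_i(b)}(x)}\quad(x>0),\qquad\frac{1+q_j(b')}{1+q_j(b)}$$

lie between two positive constants that depend only on $t$.

In case (a) this is true because $Q_\eta(x)^{1/2}$ and $\{1+q_j(b)\}^{1/2}$ are bounded away from zero and are Lipschitz in $\eta$ and $b$. In case (b), a nonnegative margin changes by at most $1$, and the same argument applies to it. For a negative margin, the ratio $(x+s'|\eta_i(\beta)|)/(x+s|\eta_i(\beta)|)$ lies in $[1/t,t]$. Finally, $1+q_j(s\beta)\asymp1+s^2|\beta|_{A_j}^2$. This proves (B.1).

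For (B.2), note that $(z,\lambda,\tau)$ and $(z/t,\lambda,\tau)$ give the same $\breve U$. It is therefore enough to compare the law of $(z/t,\lambda,\tau)$ given $\beta$ with the law of $(z,\lambda,\tau)$ given $\beta/t$. The $\tau$ components are handled as above.

We have $F_\nu(\eta/t)\le t^\nu F_\nu(\eta)$ for all $\eta$. This is clear for $\eta\ge0$, and for $\eta<0$ it follows by integrating $F_\nu'(x/t)\le t^{\nu+1}F_\nu'(x)$. Also, $Q_\eta(tx)\ge Q_{\eta/t}(x)$. Hence

$$t\,p_\eta(tx,\lambda)\le t^{\nu+1}p_{\eta/t}(x,\lambda).$$

The left side is the density of the rescaled pair. Each of the $n$ pairs thus has overlap at least $t^{-(\nu+1)}$, whatever its margin. □

We now combine Lemmas 1 and 3 through a path argument of the kind used in [6].

**Lemma 4.** *For every $\varepsilon>0$ there is a $C_\varepsilon$ with the following property. For each $f\in L^2(\Pi)$ there is a constant $\bar f\in[\inf f,\sup f]$ such that $f_0=f-\bar f$ satisfies*

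$$\int_{M\le R}f_0^2\,d\Pi\le\varepsilon\|f_0\|^2+C_\varepsilon R^2\,\mathcal E(f)\qquad\text{for all }R\ge1,\tag{B.3}$$

$$\|f_0\|^2\le\varepsilon\|f_0\|^2+C_\varepsilon\,\breve{\mathcal E}(f).\tag{B.4}$$

*Proof.* Take $t$ from Lemma 1, with $\varepsilon/3$ in place of $\varepsilon$. Let $\bar f$ be the $\Pi$-average of $f$ over $tB$. By Lemma 3(a),

$$\int_{tB}f_0^2\,d\Pi=\frac1{2\Pi(tB)}\int_{tB}\int_{tB}\{f(b)-f(b')\}^2\,\Pi(db)\,\Pi(db')\le C_t\,\mathcal E(f).$$

For $|\beta|>t$ we use

$$f_0(\beta)^2\le3\{f(\beta)-f(\beta/t)\}^2+3E\{f(\beta/t)-f(\beta/t+\xi)\}^2+3Ef_0(\beta/t+\xi)^2.$$

By Lemma 1, the integral of the third term over $\{|\beta|>t\}$ is at most $\varepsilon\|f_0\|^2$. By Lemma 3(a), the second term is at most $C_t\{\Gamma_f(\beta/t)+E\Gamma_f(\beta/t+\xi)\}$. Its integral over $\{|\beta|>t\}$ is at most $C_t\mathcal E(f)$, by (A.3) and Lemma 1.

By (B.2) and (A.3), the integral of the first term is at most $C_t\breve{\mathcal E}(f)$. Since $\mathcal E\le\breve{\mathcal E}$, this proves (B.4).

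For (B.3), let $N=\lceil R\rceil$ and $s_l=1-(1-1/t)l/N$ for $0\le l\le N$. If $M(\beta)\le R$, then Lemma 3(b) applies to consecutive points $s_l\beta$. Hence

$$\{f(\beta)-f(\beta/t)\}^2\le N\sum_{l=1}^N\{f(s_l\beta)-f(s_{l-1}\beta)\}^2\le C_tN\sum_{l=0}^N\Gamma_f(s_l\beta).$$

By (A.3), the integral of the right side is at most $C_tR^2\mathcal E(f)$. □

## Appendix C: Proofs of Theorems 1 and 2 and Corollary 1

Suppose that $\operatorname{Var}_\Pi f\le C\mathcal E(f)$ for all $f\in L^2(\Pi)$. Since $K\ge0$, its norm on functions of mean zero is then at most some $\rho\in(0,1)$. By Lemma 2(d),

$$\|K^m(\beta,\cdot)-\Pi\|_{\rm TV}\le\|K^{m-1}(h_\beta-1)\|\le C\rho^m/\pi(\beta).\tag{C.1}$$

The same implication holds for $\breve K$.

*Proof of Theorem 2.* Taking $\varepsilon=1/2$ in (B.4) gives $\operatorname{Var}_\Pi f\le\|f_0\|^2\le C\breve{\mathcal E}(f)$. So (C.1) holds for $\breve K$. The CLT follows from [20]. □

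*Proof of Theorem 1(i).* Let $V(\beta)=1+|\beta-\beta_a|_{\Sigma_a}$. We first prove the drift condition

$$KV\le\rho_0V+L\qquad\text{for some }\rho_0\in[0,1),\ L\in(0,\infty).\tag{C.2}$$

This is trivial if $\Sigma_a=0$. Otherwise, let $\mu$ be the smallest positive eigenvalue of $\Sigma_a$. The symmetric matrix $\Sigma_a^{1/2}H^{-1}\Sigma_a^{1/2}$ preserves the column space of $\Sigma_a$, and its eigenvalues there lie in $[\mu/\|H\|,1]$. Hence, for all $b$,

$$|b-H^{-1}\Sigma_ab|_{\Sigma_a}\le(1-\mu/\|H\|)\,|b|_{\Sigma_a}.$$

Write $\beta'=\hat\beta+H^{-1/2}\zeta$, with $\zeta$ standard normal. Since $\Sigma_a\le H$, Lemma 2(b) gives

$$|\beta'-\beta_a|_{\Sigma_a}\le(1-\mu/\|H\|)\,|\beta-\beta_a|_{\Sigma_a}+\Theta+|\zeta|.$$

By Lemma 2(a) and Jensen's inequality, (C.2) holds with $\rho_0=1-\mu/\sup_\beta E(\|H\|\mid\beta)$.

We pass from drift to a variance bound by a discrete-time form of the argument in [3]. The inequality

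$$2f_0(b)f_0(b')\le f_0(b)^2\frac{V(b')}{V(b)}+f_0(b')^2\frac{V(b)}{V(b')}$$

and reversibility give $\langle f_0,Kf_0\rangle\le\int f_0^2\,(KV/V)\,d\Pi$. Together with (C.2), this yields

$$\frac{1-\rho_0}2\|f_0\|^2\le\mathcal E(f)+L\int_{V\le2L/(1-\rho_0)}f_0^2\,d\Pi.$$

Because $X$ vanishes on $\mathcal N$, we have $M\le CV$. So $M$ is bounded above on the region of integration. Take $f_0$ from Lemma 4 with $\varepsilon=(1-\rho_0)/(4L)$. Then (B.3) gives $\|f_0\|^2\le C\mathcal E(f)$, and (C.1) completes the proof. □

*Proof of Theorem 1(ii).* The assertions that accompany (2.4) follow from (2.4) and (2.2). We prove (2.4) in four steps.

*Step 1: the upper bound.* Let $f$ take values in $[0,1]$, so that $|f_0|\le1$. By (B.3) with $\varepsilon=1/2$, there is a $C_1\ge1$ such that

$$\operatorname{Var}_\Pi f\le C_1R^2\mathcal E(f)+2T(R),\qquad R\ge1.\tag{C.3}$$

This is a weak Poincaré inequality in the sense of [2, 21]. Put $v_m=\operatorname{Var}_\Pi(K^mf)$. Since $K^2\le K$, we have $v_m-v_{m+1}\ge\mathcal E(K^mf)$. Applying (C.3) to $K^mf$ gives

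$$v_{m+1}-2T(R)\le\{1-(C_1R^2)^{-1}\}\{v_m-2T(R)\},$$

and therefore

$$v_{2m}\le2T(R)+e^{-m/(C_1R^2)}v_m.$$

Take $R=\theta\sqrt m$, where $\theta\in(0,1)$ satisfies $e^{-1/(C_1\theta^2)}\le1/(2D)$. For $m\ge\theta^{-2}$, the last inequality in (2.2) yields

$$\frac{v_{2m}}{T(\sqrt{2m})}\le C+\frac12\,\frac{v_m}{T(\sqrt m)}.$$

So $v_m/T(\sqrt m)$ is bounded along the powers of two, uniformly in $f$. Since $v_m$ is nonincreasing, another use of (2.2) gives

$$\operatorname{Var}_\Pi(K^mf)\le C\,T(\sqrt m)\qquad(m\ge1,\ 0\le f\le1).\tag{C.4}$$

For $m\ge3$, write $m-1=m_1+m_2$ with $|m_1-m_2|\le1$. For any measurable set $A$,

$$K^m(\beta,A)-\Pi(A)=\big\langle K^{m_1}h_\beta-1,\ K^{m_2}1_A-\Pi(A)\big\rangle.$$

The Cauchy–Schwarz inequality, (C.4), Lemma 2(d) and (2.2) now give the upper bound in (2.4). The cases $m=1,2$ are covered by enlarging $C$, since $\pi$ is bounded.

*Step 2: the conditional variance of a positive margin.* Given $U$, the margin $\eta_i(\beta)$ is normal with variance $s_i^2=x_i^TH^{-1}x_i$. We claim that

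$$E(s_i^\gamma\mid\beta)\le C_\gamma\qquad\text{if }\eta_i(\beta)>0\text{ and }0<\gamma<\nu r.\tag{C.5}$$

Fix $x>0$, and suppose that fewer than $r$ indices $l$ satisfy both $\eta_l(\beta)\ge0$ and $\lambda_l<x$. Let

$$\mathcal I=\{l:\eta_l(\beta)\ge0,\ \lambda_l\ge x\}.$$

By (2.3), any $w$ orthogonal to all $x_l$ with $l\in\mathcal I$ is orthogonal to $x_i$. So $x_i$ lies in the span of these vectors. There are finitely many possible sets $\mathcal I$, and hence

$$(x_i^Tw)^2\le C\sum_{l\in\mathcal I}(x_l^Tw)^2\le\frac Cx\,w^THw\qquad\text{for all }w.$$

This means that $s_i^2\le C/x$. By Lemma 2(c), $P(s_i^2>C/x\mid\beta)\le Cx^{\nu r/2}$, which proves (C.5).

*Step 3: a slowly changing function.* If $\psi$ is nondecreasing, then $\psi(M)=\max_i\psi(\eta_i)$, and so

$$\mathcal E(\psi(M))\le\sum_i\mathcal E(\psi(\eta_i))=\sum_iE\operatorname{Var}\{\psi(\eta_i)\mid U\}.\tag{C.6}$$

If $\psi$ is also Lipschitz, the Gaussian variance inequality [5] gives

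$$\operatorname{Var}\{\psi(\eta_i)\mid U\}\le s_i^2\,E\{\psi'(\eta_i)^2\mid U\}.\tag{C.7}$$

Let $\psi$ be $0$ on $(-\infty,R]$, $1$ on $[2R,\infty)$, and linear in between. Put $f=\psi(M)$. By (C.7) and the bound $\psi^2\le1_{(R,\infty)}$,

$$\operatorname{Var}\{\psi(\eta_i)\mid U\}\le\min(1,s_i^2/R^2)\,P(\eta_i>R\mid U)\le(s_i/R)^\gamma\,P(\eta_i>R\mid U).$$

Hence (C.5) and (C.6) give $\mathcal E(f)\le C_\gamma R^{-\gamma}T(R)$. Let $\{\beta_m\}$ be the stationary DA chain. Since $I-K^m\le m(I-K)$,

$$P\{M(\beta_0)\le R,\ M(\beta_m)>2R\}\le E\{f(\beta_m)-f(\beta_0)\}^2\le2m\,\mathcal E(f)\le C_\gamma mR^{-\gamma}T(R).\tag{C.8}$$

*Step 4: the lower bound.* Fix the starting point $\beta$, and let

$$\mathcal S_R=\{b:M(b)>R,\ |b-\beta_a|_{\Sigma_a}\le\sqrt R\}.$$

We first show that $\sup_{\mathcal S_R}h_\beta\to0$ as $R\to\infty$. By Lemma 2(a) and the Cauchy–Schwarz inequality,

$$k(\beta\mid b)^2\le C\,E\big\{\exp(-|\beta-\hat\beta|_H^2)\mid b\big\}.$$

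For $b\in\mathcal S_R$, choose $i$ with $\eta_i(b)>R$. Lemma 2(b), applied at $b$, gives

$$|\beta-\hat\beta|_H\ge|\beta-b|_H-|b-\hat\beta|_H\ge\sqrt{\lambda_i}\,\{R-M(\beta)\}-\sqrt R-\Theta.$$

By Lemma 2(a) and (c), we have $\lambda_i\ge R^{-1/2}$ and $\Theta\le\sqrt R$ outside an event of conditional probability at most $C(R^{-\nu/4}+R^{-1/2})$. When these two bounds hold and $R$ is large, $|\beta-\hat\beta|_H\ge R^{3/4}/2$. Thus $\sup_{\mathcal S_R}h_\beta\to0$.

Now write

$$K^{m+1}(\beta,\{M>2R\})=E\big[h_\beta(\beta_0)\,1\{M(\beta_m)>2R\}\big].$$

Split the expectation according to whether $M(\beta_0)\le R$, or $|\beta_0-\beta_a|_{\Sigma_a}>\sqrt R$, or $\beta_0\in\mathcal S_R$. By Lemma 2(d), (C.8) and (A.4),

$$K^{m+1}(\beta,\{M>2R\})\le C_{\beta,\gamma}\,mR^{-\gamma}T(R)+C_\beta e^{-cR}+T(2R)\sup_{\mathcal S_R}h_\beta.$$

Take $R=R_0m^{1/\gamma}$. By (2.2), if $R_0=R_0(\beta,\gamma)$ is large enough, the right side is at most $T(2R)/2$ for all $m\ge1$. The total variation distance is nonincreasing in $m$, so

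$$\|K^m(\beta,\cdot)-\Pi\|_{\rm TV}\ge\tfrac12T(2R_0m^{1/\gamma})\ge c_{\beta,\gamma}T(m^{1/\gamma}).\qquad\square$$

*Proof of Corollary 1.* Put $h_0=h-E_\pi h$. Then

$$\sigma_h^2=\|h_0\|^2+2\sum_{m\ge1}\langle h_0,K^mh_0\rangle,$$

and the terms of the series are nonnegative and nonincreasing.

(a) We have $\langle h_0,K^{2m}h_0\rangle=\operatorname{Var}_\Pi(K^mh)$. By (C.4) and (2.2), the series converges when $\alpha>2$. A stationary, ergodic, reversible chain satisfies (1.3) whenever $\sigma_h^2<\infty$ [12].

(b) By the spectral theorem and the Cauchy–Schwarz inequality,

$$\sigma_h^2\ge\operatorname{Cov}_\Pi(h,f)^2/\mathcal E(f)$$

for every nonconstant $f\in L^2(\Pi)$. Take $f=\min(M^+,R)^2$, where $M^+=\max(M,0)$. By (C.5) with $\gamma=2$, (C.6) and (C.7),

$$\mathcal E(f)\le C\sum_iE_\pi\big[\eta_i^2\,1\{0<\eta_i<R\}\big]\le C\,E_\pi f.$$

Since $\alpha\le2$, (2.2) shows that $E_\pi f\to\infty$ as $R\to\infty$. If $h=1_A$ with $A$ bounded, then $|\operatorname{Cov}_\Pi(h,f)|\ge\Pi(A)E_\pi f-C_A$. Letting $R\to\infty$ gives $\sigma_h^2=\infty$. □

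## References

[1] Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association* **88** 669–679.

[2] Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2023). Weak Poincaré inequalities for Markov chains: theory and applications. arXiv:2312.11689.

[3] Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures. *Electronic Communications in Probability* **13** 60–66.

[4] Chen, M.-H. and Shao, Q.-M. (2001). Propriety of posterior distribution for dichotomous quantal response models. *Proceedings of the American Mathematical Society* **129** 293–302.

[5] Chernoff, H. (1981). A note on an inequality involving the normal distribution. *The Annals of Probability* **9** 533–535.

[6] Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *The Annals of Applied Probability* **1** 36–61.

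[7] Gelman, A., Jakulin, A., Pittau, M. G. and Su, Y.-S. (2008). A weakly informative default prior distribution for logistic and other regression models. *The Annals of Applied Statistics* **2** 1360–1383.

[8] Ghosh, J., Li, Y. and Mitra, R. (2018). On the use of Cauchy prior distributions for Bayesian logistic regression. *Bayesian Analysis* **13** 359–383.

[9] Grazzi, S., Liu, S., Roberts, G. O. and Yang, J. (2026). Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066.

[10] Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *The Annals of Statistics* **36** 532–554.

[11] Jarner, S. F. and Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scandinavian Journal of Statistics* **34** 781–815.

[12] Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics* **104** 1–19.

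[13] Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

[14] Liu, C. (2004). Robit regression: a simple robust alternative to logistic and probit regression. In *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives* (A. Gelman and X.-L. Meng, eds.) 227–238. Wiley.

[15] Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

[16] Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. *Journal of the American Statistical Association* **94** 1264–1274.

[17] Mukherjee, S., Khare, K. and Chakraborty, S. (2023). Convergence properties of data augmentation algorithms for high-dimensional robit regression. *Electronic Journal of Statistics* **17** 19–69.

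[18] Papaspiliopoulos, O. and Roberts, G. O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *The Annals of Statistics* **36** 95–117.

[19] Qin, Q. (2026). Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.

[20] Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability* **2** 13–25.

[21] Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis* **185** 564–603.

[22] Roy, V. (2012). Convergence rates for MCMC algorithms for a robust Bayesian binary regression model. *Electronic Journal of Statistics* **6** 2463–2485.

[23] Roy, V. and Hobert, J. P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. *Journal of the Royal Statistical Society, Series B* **69** 607–623.

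[24] Wang, X. and Roy, V. (2018). Geometric ergodicity of Pólya-Gamma Gibbs sampler for Bayesian logistic regression with a flat prior. *Electronic Journal of Statistics* **12** 3295–3311.

[25] Weinberg, S. (1960). High-energy behavior in quantum field theory. *Physical Review* **118** 838–849.

[26] *Posterior tail indices and the existence of posterior moments in binary regression under separation* (2026). arXiv:2612.22195.
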